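\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nor}[1]{\left\| #1 \right\|}
\newcommand{\ang}[1]{\left\langle #1 \right\rangle}

\title[The Optimal Transport Map of Randomly Initialized DNN]{Regularity and Tearing of the Optimal Transport Map of Randomly Initialized Deep Neural Networks}
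\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49Q22, 60F05, 60F10, 68T07}
\keywords{Neural networks, Brenier map, large deviations, Wasserstein distance}

\begin{document}

\begin{abstract}
We study the optimal transport map from the Gaussian limit of a fully connected network of width $n$ to the law of its output, answering a question of Basteri and Trevisan. For every depth and Lipschitz activation, the map is exponentially close to a bi-Lipschitz diffeomorphism on a ball of radius $c\sqrt n$. Beyond this ball its regularity depends on the depth. With one hidden layer, the map rescaled by $\sqrt n$ always has a locally Lipschitz limit. With two or more hidden layers and any activation of ReLU type, there are input sets for which it tears: points at distance $e^{-cn}$ are sent to points at distance $c\sqrt n$.
\end{abstract}

\maketitle

\section{Introduction}

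A wide neural network with random parameters is nearly a Gaussian process, and the size of the error is by now well understood. A distance between two laws, however, is a single number, and it says little about rare events. The optimal transport map records how each Gaussian sample, however unlikely, has to be deformed to become a sample of the network. Where this deformation is Lipschitz, concentration and isoperimetric estimates pass from one law to the other. This paper determines how far such regularity extends, and shows that depth can destroy it.

\subsection{Random neural networks}
The Gaussian limit was found in \cite{Nea96} for one hidden layer and in \cite{Lee18,Mat18} for deep networks. Basteri and Trevisan \cite{BT24} made it quantitative: on a finite input set, the quadratic Wasserstein distance $\W_2$ to the limit is $O(n^{-1/2})$, where $n$ is the smallest hidden width. In \cite[Section 1.4]{BT24} they asked for the properties, and in particular the regularity, of the map which realizes this distance, with a view to carrying finer Gaussian results over to networks.

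The usual regularity theory does not give an answer that is uniform in the width. The law of the output is a mixture of Gaussians which is in general not log-concave. For the ReLU activation it can have singular components, and tails heavier than exponential.

\subsection{Our contribution}
We use the conventions of \cite{BT24}, recalled in Section~\ref{sec:notation}. The network $f^{(L)}:\R^{n_0}\to\R^{n_L}$ has hidden layers of sizes $n_1,\dots,n_{L-1}$, and $n=\min\{n_1,\dots,n_{L-1}\}$. Given a finite input set $\X$, we write $T$ for the optimal map, for the squared Euclidean cost, from the Gaussian limit to the law of $f^{(L)}[\X]$. We call a Lipschitz activation $\sigma$ a \emph{rectifier} if the limits
\[ a_\pm=\lim_{z\to\pm\infty}\sigma(z)/z\quad\text{exist and satisfy}\quad a_+>a_-\ge0 .\]
Examples are ReLU, leaky ReLU, softplus, ELU, GELU and SiLU.

\begin{theorem}\label{thm:main}
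Consider a fully connected network with $L\ge2$, Lipschitz activation $\sigma$, and independent centered Gaussian weights and biases with variances
\begin{equation}\label{eq:variances}
\EE\big[(W^{(\ell)}_{ij})^2\big]=c_w^{(\ell)}/n_\ell>0,\qquad \EE\big[(b_i^{(\ell)})^2\big]=c_b^{(\ell)}\ge0 .
\end{equation}
\begin{enumerate}[(i)]
\item For every finite $\X$ there are $c,C>0$, independent of the hidden widths, such that for $n\ge C$ and $\nor x,\nor{x'}\le c\sqrt n$,
\begin{equation}\label{eq:lip}
\nor{T(x)-T(x')-(x-x')}\le C\,\frac{1+\nor x^2+\nor{x'}^2}{n}\nor{x-x'}+e^{-cn}.
\end{equation}
\item If $L=2$, then for every finite $\X$ the maps $z\mapsto T(\sqrt n z)/\sqrt n$ converge locally uniformly, as $n\to\infty$, to a locally Lipschitz map.
\item If $L\ge3$, $n_L=1$ and $\sigma$ is a rectifier, there are $n_0$ and a finite set $\X\subseteq\R^{n_0}$ with the following property. For every $\Lambda\ge1$ there is $\eta>0$ such that, whenever $n\ge1/\eta$ and all hidden widths are at most $\Lambda n$, one can find $x,x'$ with
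\begin{equation}\label{eq:tear}
\nor x,\nor{x'}\le\sqrt n/\eta,\qquad \nor{x-x'}\le e^{-\eta n},\qquad \nor{T(x)-T(x')}\ge\eta\sqrt n .
\end{equation}
\end{enumerate}
\end{theorem}

We refer to \eqref{eq:tear} as a \emph{tear}. It occurs for every choice of the variances in \eqref{eq:variances}, and it shows that the radius $\sqrt n$ in (i) is of the best possible order. It is not caused by singularities of the law. For the leaky ReLU and the inputs in (iii), the map $T$ is a $C^1$ diffeomorphism (Proposition~\ref{prop:smooth}). Its Lipschitz constant is $1+o(1)$ on balls of radius $o(\sqrt n)$, and at least $e^{\eta n}$ on the ball of radius $\sqrt n/\eta$.

We prove more precise statements at both scales. Theorem~\ref{thm:limit} identifies the limit of $T$ at scale $\sqrt n$ for every depth, and shows that there is a tear whenever a certain geodesic distance is not convex. Theorem~\ref{thm:bulk} gives the first correction to the identity, an explicit cubic map, and with it the value of $\W_2$ up to $O(n^{-2})$.

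The reason for the tear can be described as follows. Suppose that a ReLU network has to produce a very large difference $f(z)-f(-z)$. It may do so with a large positive value at $z$, or with a large negative value at $-z$. With one hidden layer, any compromise between these options is at least as likely, on the exponential scale. With more layers, every balanced compromise is exponentially less likely. For suitable inputs, the optimal map has to split the Gaussian mass between the two options.

\subsection{Related literature}
The rate of \cite{BT24} was improved to the optimal order $1/n$, under non-degeneracy assumptions, in \cite{Fav25,Tre23,CP25}. Corrections to the law were computed in \cite{Yai20,Han24} and turned into Edgeworth expansions in \cite{Cel26,NO26}. Our polynomial $Q$ in \eqref{eq:Q} is the first term of these expansions. Large deviation principles for networks are proved in \cite{MPT24,Vog24,Mac26}. These works concern the law of the output and, to our knowledge, give no pointwise information on $T$ in dimension larger than one. In dimension one $T$ is a quantile transform, and (i) is a relative of the quantile inequalities of \cite{KMT75}.

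On the side of optimal transport, our proof of (i) uses a weighted form of Caffarelli's maximum principle \cite{Caf00}. See \cite{CFJ17,Gwo26} for other extensions of his theorem beyond log-concave targets. We combine it with the stability argument recorded in \cite{Gig11} and with a linearization of the Monge--Amp\`ere equation, as in \cite{Dav14,AST19}. That a non-convex target domain can force a discontinuity goes back to \cite{Caf92}. In (iii) the role of the domain is played by the sublevel sets of a rate function. The geodesic distance that appears is Agmon's \cite{Agm82}, and comparison of convex functions through their smallest subgradients is studied in \cite{PSV21}. The non-convex exponent $2/L$ behind (iii) is familiar from work on the representation cost of deep networks, e.g.\ \cite{Jac23}.

\subsection{Extensions and future work}
The input set in (iii) is large and designed for the purpose. We do not know how common tears are among input sets, nor whether they occur for $\tanh$. Our constants depend on $\X$ and $L$, and it would be interesting to know whether tears approach the typical region when these grow with the width.

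\subsection{Structure of the paper}
Section~\ref{sec:notation} collects notation and the results that we quote. Section~\ref{sec:limit} treats the scale $\sqrt n$ and proves (ii). Section~\ref{sec:tear} proves (iii). Section~\ref{sec:bulk} proves (i), except for a lemma which is established in Section~\ref{sec:lemma}. Section~\ref{sec:smooth} discusses when the term $e^{-cn}$ in \eqref{eq:lip} can be removed.

\section{Notation}\label{sec:notation}

We write $\nor\cdot$ for the Euclidean or Frobenius norm, $B(x,r)$ for closed balls, and $\N(S)$ for the centered Gaussian law with covariance $S$. The constants $c,C>0$ may change from line to line and never depend on the hidden widths.

\subsection{Deep neural networks and their Gaussian limits}
Set $f^{(1)}[x]=W^{(0)}x+b^{(0)}$ and $f^{(\ell+1)}[x]=W^{(\ell)}\sigma(f^{(\ell)}[x])+b^{(\ell)}$. Let $\X=\{x_j\}_{j=1}^k$, and denote by $f^{(\ell)}_i\in\R^k$ the rows of $f^{(\ell)}[\X]\in\R^{n_\ell\times k}$. For $g\in\R^k$, put
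\[ \xi_\ell(g)=c_w^{(\ell)}\sigma(g)\otimes\sigma(g)+c_b^{(\ell)}1_k\otimes1_k,\qquad \M_\ell(S)=\int\xi_\ell\,d\N(S).\]
Starting from $A^{(1)}[i,j]=K^{(1)}[i,j]=c_w^{(0)}\ang{x_i,x_j}/n_0+c_b^{(0)}$, define
\[ A^{(\ell+1)}=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\xi_\ell(f_i^{(\ell)}),\qquad K^{(\ell+1)}=\M_\ell(K^{(\ell)}).\]
Given the previous layers, the rows $f_i^{(\ell)}$ are independent with law $\N(A^{(\ell)})$. Thus $(A^{(\ell)})_\ell$ is a Markov chain, and $A^{(\ell)}\to K^{(\ell)}$ in probability as $n\to\infty$.

Let $E_\ell$ be the range of $K^{(\ell)}$. If $v\perp E_{\ell+1}$, the continuous non-negative function $\ang{v,\xi_\ell(g)v}$ has zero mean under $\N(K^{(\ell)})$, so it vanishes on $E_\ell$. By induction, the range of $A^{(\ell)}$ lies in $E_\ell$ almost surely. We therefore regard $A^{(\ell)}$ and $K^{(\ell)}$ as operators on $E_\ell$, and identify $(E_L)^{n_L}$ isometrically with $\R^d$, where we may assume $d\ge1$. On this space $K=\Id_{n_L}\otimes K^{(L)}$ is invertible. We write $f=f^{(L)}[\X]$ and
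\[ \nu=\PP_f,\qquad\gamma=\N(K),\qquad V(x)=\tfrac12\ang{x,K^{-1}x},\qquad \nor y_*=\ang{y,Ky}^{1/2},\]
so that $|\ang{x,y}|\le\sqrt{2V(x)}\nor y_*$.

A non-zero centered Gaussian vector $g$ satisfies $\EE\exp(\nor g^2/(4\EE\nor g^2))\le\sqrt2$. Hence $\sum_i\|f_i^{(\ell)}\|^2\le(2n_\ell+4t^2)\tr A^{(\ell)}$ with conditional probability at least $1-e^{-t^2}$. Since $\tr\xi_\ell(g)\le C(1+\nor g^2)$, iteration gives, for $t\ge1$ and with probability at least $1-Le^{-t^2}$,
\begin{equation}\label{eq:tail}
\tr A^{(L)}\le C(1+t^2/n)^{L-1},\qquad \nor f^2\le Ct^2(1+t^2/n)^{L-1}.
\end{equation}

\subsection{Optimal transport maps}\label{sec:ot}
By Brenier's theorem \cite{Bre91}, there is a unique convex $\phi:\R^d\to\R$ with $\phi(0)=0$ whose gradient pushes $\gamma$ to $\nu$. We let $T(x)$ be an arbitrary element of the subdifferential $\partial\phi(x)$. Our results hold for every such choice. We often use the monotonicity $\ang{T(x')-T(x),x'-x}\ge0$ together with the fact that, for a unit vector $e$ and $r>0$,
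\begin{equation}\label{eq:cone}
\ang{x'-x,e}\ge\tfrac12\nor{x'-x}\quad\text{for all }x'\in B(x+2re,r).
\end{equation}
We quote two results on the optimal map between positive densities $e^{-V_0}$ and $e^{-V_1}$ on $\R^d$. If $D^2V_0\le a\,\Id$ and $D^2V_1\ge b\,\Id$ with $a,b>0$, the map is $\sqrt{a/b}$-Lipschitz \cite{Caf00,Kol11}. If $V_0,V_1$ are locally $C^{j,\alpha}$, with $j\ge0$ and $0<\alpha<1$, the map is a diffeomorphism of $\R^d$, locally of class $C^{j+1,\alpha}$ \cite{CF19}.

\subsection{Large deviations}
All large deviation principles (LDP) below have speed $n$ and a rate function with compact sublevel sets. From \cite{DZ10} we use the contraction principle, Cram\'er's theorem for vectors with an exponential moment, and the fact that every exponentially tight sequence has a subsequence satisfying an LDP. By \eqref{eq:tail}, both $A^{(L)}$ and $f/\sqrt n$ are exponentially tight.

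\section{The map at scale $\sqrt n$}\label{sec:limit}

In this section we fix a sequence of widths, with $n\to\infty$, along which $f/\sqrt n$ satisfies an LDP with rate function $I$. Every sequence has such a subsequence, and this is all we shall need. We first observe that
\begin{equation}\label{eq:radial}
I\le V,\qquad I(\theta y)<I(y)\quad\text{for }y\ne0\text{ and }0\le\theta<1.
\end{equation}
Indeed, along a further subsequence $A^{(L)}$ satisfies an LDP, whose rate $I_A$ vanishes at $K^{(L)}$. In law $f=(\Id\otimes\sqrt{A^{(L)}})Z$, with $Z$ an independent standard Gaussian vector. Hence
\[ I(y)=\min\big\{I_A(S)+\tfrac12\nor z^2:\ (\Id\otimes\sqrt S)z=y\big\},\]
and \eqref{eq:radial} follows by taking $S=K^{(L)}$, or by replacing $z$ with $\theta z$.

Let $\mathcal C$ be the class of convex functions $\Psi:\R^d\to\R$ with $\Psi(0)=0$ such that
\begin{equation}\label{eq:sub}
\text{for every $y$ there is $x\in\partial\Psi(y)$ with $V(x)\le I(y)$.}
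\end{equation}
If $\zeta$ is a Lipschitz path, then for almost every $t$ the derivative of $\Psi(\zeta)$ equals $\langle x,\dot\zeta\rangle$ for all $x\in\partial\Psi(\zeta)$. So $\Psi\in\mathcal C$ implies
\begin{equation}\label{eq:path}
\Big|\frac d{dt}\Psi(\zeta)\Big|\le\sqrt{2I(\zeta)}\,\|\dot\zeta\|_*\le\tfrac12\|\dot\zeta\|_*^2+I(\zeta).
\end{equation}
In particular $\Psi\le\rho$, where the Agmon distance $\rho(y)$ is the infimum of $\int\sqrt{2I(\zeta)}\|\dot\zeta\|_*\,dt$ over Lipschitz paths from $0$ to $y$.

\begin{theorem}\label{thm:limit}
The class $\mathcal C$ has a largest element $\Psi$, and $\Phi_n(z)=\phi(\sqrt nz)/n$ converges locally uniformly to its Legendre transform $\Phi$. If
\begin{equation}\label{eq:notear}
I(y)\le V(x)\quad\text{whenever }x\in\partial\Psi(y),
\end{equation}
then $\Psi=\rho$. Otherwise, and in particular if $\rho$ is not convex, \eqref{eq:tear} holds for some $\eta>0$ and all large $n$ in the sequence.
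\end{theorem}

\begin{proof}
\emph{Limit points.} Let $\nor z\le R$ and $0\ne y\in\partial\Phi_n(z)$. By monotonicity and \eqref{eq:cone}, we have $\nor{\nabla\Phi_n}\ge\nor y/2$ on $B(z+2y/\nor y,1)$. Therefore $\PP(\nor f\ge\sqrt n\nor y/2)\ge e^{-C(R+3)^2n}$, and \eqref{eq:tail} bounds $\nor y$ in terms of $R$. So the $\Phi_n$ are locally equi-Lipschitz. Let $\Phi$ be any limit point and $\Psi$ its Legendre transform.

Let $G$ have law $\gamma$. Along a further subsequence, $(G,T(G))/\sqrt n$ satisfies an LDP with some rate $J$, and by contraction
\[ V(x)=\min_yJ(x,y),\qquad I(y)=\min_xJ(x,y).\]
If $J(x,y)<\infty$, every neighbourhood of $(x,y)$ eventually meets the graph of $\partial\Phi_n$, so $y\in\partial\Phi(x)$. This shows that $\Psi$ is finite and satisfies \eqref{eq:sub}, and that
\begin{equation}\label{eq:super}
\text{for every $x$ there is $y\in\partial\Phi(x)$ with $I(y)\le V(x)$.}
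\end{equation}
At $x=0$ we get $0\in\partial\Phi(0)$. Hence $\Psi\ge\Psi(0)=0$ and $\Psi\in\mathcal C$.

\emph{Maximality.} Take $\Psi'\in\mathcal C$, $\theta\in(0,1)$ and $R>0$. Among the maximizers of $\Psi'(\theta y)-\theta\Psi(y)$ on the compact set $\{I\le R\}$, choose $y$ with the least value of $I$. Suppose that $y\neq0$. Pick $x\in\partial\Psi'(\theta y)$ by \eqref{eq:sub} and then $y'\in\partial\Phi(x)$ by \eqref{eq:super}. Then $I(y')\le V(x)\le I(\theta y)<I(y)$, while
\[ \Psi'(\theta y')-\Psi'(\theta y)\ge\theta\ang{x,y'-y}\ge\theta\big(\Psi(y')-\Psi(y)\big).\]
So $y'$ is also a maximizer, contradicting the choice of $y$. The maximum is therefore attained at $0$, where it vanishes. Letting $R\to\infty$ and $\theta\to1$ gives $\Psi'\le\Psi$. This identifies every limit point, and proves convergence.

\emph{If \eqref{eq:notear} holds.} In this case $I(y)$ is the minimum of $V$ on $\partial\Psi(y)$, and $0$ is the only minimizer of $\Psi$. Let $\zeta$ be the gradient flow of $\Psi$ for the norm $\nor\cdot_*$, started at $y$. By the theory of convex gradient flows \cite[Chapter III]{Bre73}, $\zeta$ is Lipschitz, $-K\dot\zeta$ is for almost every $t$ the minimizer of $V$ on $\partial\Psi(\zeta)$, and $\Psi(\zeta(t))\le\nor y_*^2/(2t)$. Thus $\zeta(t)\to0$, uniformly for bounded $y$, and $-\frac d{dt}\Psi(\zeta)=\|\dot\zeta\|_*^2=2I(\zeta)$. Integrating,
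\begin{equation}\label{eq:action}
\Psi(y)=\int_0^\infty\sqrt{2I(\zeta)}\,\|\dot\zeta\|_*\,dt=\int_0^\infty\Big(\tfrac12\|\dot\zeta\|_*^2+I(\zeta)\Big)dt .
\end{equation}
Stopping at a large time and joining $0$ by a segment, we get $\rho(y)\le\Psi(y)$.

\emph{If \eqref{eq:notear} fails.} Let $y\in\partial\Phi(x)$ with $I(y)>V(x)$. By lower semicontinuity, for small $\eta>0$ we have $I>V(x)+3d\eta$ on $B(y,3\eta)$. Let $x_n$ minimize $\Phi_n-\ang{y,\cdot}+\frac12\nor{\cdot-x}^2$. Then $x_n\to x$, and $y_n=y+x-x_n$ belongs to $\partial\Phi_n(x_n)$.

The variable $G/\sqrt n$ falls in $B_n=B(x_n,e^{-2\eta n})$ with probability $e^{-n(V(x)+2d\eta+o(1))}$. For large $n$ this exceeds $\PP(f/\sqrt n\in B(y,3\eta))$, so some gradient of $\Phi_n$ on $B_n$ lies outside $B(y,3\eta)$. On the other hand, the subdifferential of a finite convex function is the convex hull of the limits of nearby gradients \cite[Theorem 25.6]{Roc70}. So the closed convex hull of $\nabla\Phi_n(B_n)$ contains $y_n$, and $y_n\to y$. It follows that $\nabla\Phi_n(B_n)$ has diameter larger than $2\eta$. Undoing the scaling, and decreasing $\eta$ if needed, gives \eqref{eq:tear}.
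\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Split the output bias into $n$ independent Gaussian terms. Then $f/\sqrt n$ is an average of $n$ i.i.d.\ centered vectors, whose law does not depend on $n$, has covariance $K$ and has an exponential moment. By Cram\'er's theorem the whole sequence satisfies an LDP. Its rate $I$ is convex, and is smooth near $0$ with $D^2I(0)=K^{-1}$.

By \eqref{eq:super}, $I(\nabla\Phi)\le V$ wherever $\Phi$ is differentiable. Since $I$ is lower semicontinuous and convex, this inequality passes to limits of gradients and to their convex hull. So \eqref{eq:notear} holds.

Let $\zeta_0,\zeta_1$ be the gradient flows from $y_0,y_1\in B(0,R)$. After a time $t_R$, both stay in a ball on which $I$ is strongly convex. Apply \eqref{eq:action} to each of them and \eqref{eq:path} to their average. This gives
\[ \frac{\Psi(y_0)+\Psi(y_1)}2-\Psi\Big(\frac{y_0+y_1}2\Big)\ge\frac18\int_0^\infty\|\dot\zeta_1-\dot\zeta_0\|_*^2\,dt+c\int_{t_R}^{t_R+1}\nor{\zeta_1-\zeta_0}^2dt .\]
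By the Cauchy--Schwarz inequality, the right hand side is at least $c_R\nor{y_1-y_0}^2$. Thus $\Psi$ is strongly convex on every ball. Since $\partial\Phi$ is locally bounded, it is single valued and locally Lipschitz. Convergence of convex functions to a differentiable limit implies locally uniform convergence of their subdifferentials \cite[Theorem 24.5]{Roc70}, which concludes the proof.
\end{proof}

\section{Tearing in deep networks}\label{sec:tear}

We now prove Theorem~\ref{thm:main}(iii). After rescaling $\sigma$ and the weight variances, we may assume $a_+=1$. Put
\[ a=a_-\in[0,1),\qquad\sigma_\infty(z)=\max\{z,az\},\qquad\beta_+=\tfrac12(1+a^{L-1}).\]
For matrices $U=(U_0,\dots,U_{L-1})$ of compatible sizes, the last having one row, consider the homogeneous network
\[ N_U(z)=U_{L-1}\sigma_\infty\big(\cdots U_1\sigma_\infty(U_0z)\big).\]
For a unit vector $z$, a single chain of neurons with unit weights achieves $N_U(z)-N_U(-z)=2\beta_+$. The next lemma says that this value is out of reach if the two terms must contribute equally. It is the only place where $L\ge3$ is used.

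\begin{lemma}\label{lem:gap}
If $L\ge3$, there is $\beta_-\in(0,\beta_+)$, depending only on $a$ and $L$, such that for all $U$ and every unit vector $z$,
\[ \min\{N_U(z),-N_U(-z)\}\le\beta_-\prod_{\ell=0}^{L-1}\nor{U_\ell}.\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\nor{U_\ell}=1$ for all $\ell$. Let $u_\ell,u'_\ell$ be the pre-activations of layer $\ell$ at $z$ and $-z$, so that $u_1=-u_1'=U_0z$. Define vectors $\bar p_\ell,\bar q_\ell$ by
\[ \sigma_\infty(u_\ell)=\bar p_\ell-a^\ell\bar q_\ell,\qquad\sigma_\infty(u'_\ell)=\bar q_\ell-a^\ell\bar p_\ell,\]
and set $p_{\ell+1}=U_\ell\bar p_\ell$, $q_{\ell+1}=U_\ell\bar q_\ell$. For suitable unit vectors $e,e'$,
\begin{equation}\label{eq:linear}
\nor{p_{\ell+1}}+\nor{q_{\ell+1}}=\ang{U_\ell,e\otimes\bar p_\ell+e'\otimes\bar q_\ell}\le\max_\pm\nor{\bar p_\ell\pm\bar q_\ell}.
\end{equation}
For $\ell=1$ the right hand side is at most $1$, because $\bar p_1$ and $\bar q_1$ are the positive and negative parts of $u_1$.

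Now let $\ell\ge2$, $b=a^{\ell-1}\le a$ and $\lambda=(a+b)/(1+ab)<1$. Consider one coordinate and drop all indices, so that $u=p-bq$ and $u'=q-bp$. Write $\sigma_\infty(u)=su$ and $\sigma_\infty(u')=s'u'$ with $s,s'\in\{a,1\}$. Then
\begin{align*}
(1-ab)(\bar p+\bar q)&=(s-bs')p+(s'-bs)q,\\
(1+ab)(\bar p-\bar q)&=(s+bs')p-(s'+bs)q.
\end{align*}
In the first line both coefficients lie in $[0,1-ab]$, so $|\bar p+\bar q|\le|p|+|q|$. If $uu'<0$, then $s\ne s'$ and the coefficients in the second line are $1+ab$ and $a+b$, in some order. If $uu'\ge0$, then $|p|=|u+bu'|/(1-b^2)\ge|u|$ and likewise $|q|\ge|u'|$, so $|\bar p-\bar q|\le|u-u'|\le\max\{|p|,|q|\}$. In both cases $|\bar p-\bar q|^2\le p^2+q^2+2\lambda|pq|$. Summing over the coordinates,
\begin{equation}\label{eq:nonlinear}
\begin{aligned}
\nor{\bar p_\ell+\bar q_\ell}&\le\nor{p_\ell}+\nor{q_\ell},\\
\nor{\bar p_\ell-\bar q_\ell}^2&\le(\nor{p_\ell}+\nor{q_\ell})^2-2(1-\lambda)\nor{p_\ell}\nor{q_\ell}.
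\end{aligned}
\end{equation}
With \eqref{eq:linear}, this gives $\nor{p_\ell}+\nor{q_\ell}\le1$ for all $\ell\ge2$.

Take $\ell=L-1\ge2$, and write $t=\min\{N_U(z),-N_U(-z)\}$ and $m=\min\{\nor{p_\ell},\nor{q_\ell}\}$. We have the two bounds
\[ t\le\min\{\nor{u_\ell},\nor{u_\ell'}\}\le b+m,\qquad t\le\tfrac12\nor{\sigma_\infty(u_\ell)-\sigma_\infty(u'_\ell)}\le\beta_+\sqrt{1-2(1-\lambda)m^2}.\]
Since $\beta_+\ge(1+b^2)/2>b$, we conclude by using the first bound if $m\le(\beta_+-b)/2$ and the second otherwise.
\end{proof}

\noindent\emph{The input set.} Fix $\tau\in(0,1)$, $M>0$ and an integer $r$, to be chosen shortly, and let $h=\sqrt\tau M$ and $k=2r+r^3$. Let $\omega\in\R^k$ have $r$ entries equal to $1$, $r$ entries equal to $-1$ and $r^3$ entries equal to $0$. This splits the indices into three groups. With $n_0=k+1$ and orthonormal vectors $e_0,\dots,e_k$, set
\[ x_j=\big(n_0/c_w^{(0)}\big)^{1/2}\Big(h\omega_je_0+(M^2-h^2\omega_j^2)^{1/2}e_j\Big),\qquad j=1,\dots,k.\]
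The matrix $K^{(1)}$ is invertible. As $\sigma$ is not constant, so is every $K^{(\ell)}$, and $d=k$.

The laws $\gamma$ and $\nu$ are even and depend on $\X$ only through $K^{(1)}$. They are therefore invariant under permutations within each group, and under the exchange of the first two groups followed by $y\mapsto-y$. These isometries generate a finite group $\mathcal G$, whose fixed space is $\R\omega$. In particular, $\omega$ is an eigenvector of $K$.

Let $v\in\R^k$ equal $1$ on the first two groups and $-2/r^2$ on the third, so that $v\perp\omega$. We claim that $\nor v_*/\nor\omega_*$ can be made small. For $i\ne j$ we have $K[i,j]=\kappa_M(\tau\omega_i\omega_j)$, and $K[j,j]=\kappa_M(1)$. Here $\kappa_M(s)$ is the output covariance obtained from first layer variances $M^2+c_b^{(0)}$ and covariance $sM^2+c_b^{(0)}$. Hence, as $r\to\infty$,
\[ \frac{\nor\omega_*^2}{2r^2}\to\kappa_M(\tau)-\kappa_M(-\tau),\qquad\frac{\nor v_*^2}{2r^2}\to\kappa_M(\tau)+\kappa_M(-\tau)-2\kappa_M(0).\]
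As $M\to\infty$, dominated convergence in each layer gives $\kappa_M/M^2\to\kappa$, the corresponding function for $\sigma_\infty$ without biases. By the arc-cosine formula \cite{CS09}, $\kappa$ is a positive multiple of the $(L-1)$-th iterate of
\[ s\mapsto s+\frac{(1-a)^2}{\pi(1+a^2)}\big(\sqrt{1-s^2}-s\arccos s\big).\]
This map is $C^1$, preserves $[0,1]$ and has positive derivative there. So $\kappa'(0)>0$, and $\nor v_*/\nor\omega_*$ tends to $0$ if we let $r\to\infty$, then $M\to\infty$, then $\tau\to0$. The same is true of $\delta=(M/\sqrt r+(c_b^{(0)})^{1/2})/h$. We can thus fix $\tau$, $M$ and $r$, in this order, so that
\begin{equation}\label{eq:choice}
\beta_+^{-2/L}\,(1+r^{-1/L})\,\big(\nor\omega_*^2+\nor v_*^2\big)<(\beta_-+\delta)^{-2/L}\nor\omega_*^2 .
\end{equation}

Suppose that (iii) fails for this $\X$ and some $\Lambda$. Then for every $i$ there are admissible widths, with $n\ge i$, for which \eqref{eq:tear} is impossible with $\eta=1/i$. Pass to a subsequence along which $f/\sqrt n$ satisfies an LDP and $\prod_{\ell=1}^{L-1}(c_w^{(\ell)}n/n_\ell)^{1/2}$ converges to some $\mu>0$. By Theorem~\ref{thm:limit}, condition \eqref{eq:notear} must hold. We shall contradict it by estimating $I$ far from the origin.

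\medskip\noindent\emph{Reduction to the homogeneous network.} Normalize all parameters to have variance $1/n$, and merge the first bias with the first weight matrix. Then $f^{(1)}[x_j]=\sqrt nU_0z_j$, where
\[ z_j=h\omega_je_0+(M^2-h^2\omega_j^2)^{1/2}e_j+(c_b^{(0)})^{1/2}e_{k+1}\in\R^{k+2},\]
and $W^{(\ell)}=(c_w^{(\ell)}n/n_\ell)^{1/2}U_\ell$ for $\ell\ge1$. Write $f/\sqrt n=F(\Theta)$, where $\Theta$ is the vector of all normalized parameters. Let $\mathcal B$ be the symmetric set of parameter vectors whose matrices and bias vectors all have operator norm at most $C_0$. For $C_0$ large, depending on $\Lambda$, we have $\PP(\Theta\in\mathcal B)\ge1/2$. The Gaussian isoperimetric inequality and the Cameron--Martin formula give
\begin{equation}\label{eq:gauss}
\PP(\operatorname{dist}(\Theta,\mathcal B)>s)\le e^{-ns^2/2},\qquad\PP(\Theta\in\vartheta+\mathcal B)\ge\tfrac12e^{-n\nor\vartheta^2/2}.
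\end{equation}

Let $\vartheta_0\in\mathcal B$, and let $\vartheta$ have matrices $U$ and norm at most $s$. Since $\sigma$ is a rectifier, for every $\varepsilon>0$ and $u\in\R^{n_\ell}$ we have
\[ \nor{\sigma(\sqrt nu)/\sqrt n-\sigma_\infty(u)}\le\varepsilon\nor u+C_\varepsilon\sqrt\Lambda .\]
By induction on $\ell$, the vector $f^{(\ell)}[x_j]/\sqrt n$ computed with parameters $\vartheta_0+\vartheta$ has norm $O(s^\ell)$ as $s\to\infty$. It changes by $o(s^\ell)$ if we replace $\sigma$ with $\sigma_\infty$ and drop $\vartheta_0$ and the remaining biases. Both estimates are uniform in $n$. Therefore, given $\varepsilon>0$, for all large $s$ and $n$,
\begin{equation}\label{eq:homog}
\max_j\big|F(\vartheta_0+\vartheta)[j]-\mu N_U(z_j)\big|\le\varepsilon s^L .
\end{equation}

\medskip\noindent\emph{Lower bound on the line $\R\omega$.} Each of the first two groups contains an index $j$ with $\nor{U_0e_j}\le\nor{U_0}/\sqrt r$. For such $j$, we have $|N_U(z_j)-N_U(h\omega_je_0)|\le\delta h\prod_\ell\nor{U_\ell}$. Lemma~\ref{lem:gap} and the inequality of arithmetic and geometric means then give
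\[ \min_{j:\,\omega_j\ne0}\omega_jN_U(z_j)\le(\beta_-+\delta)h\,(s^2/L)^{L/2}.\]
By \eqref{eq:gauss} and \eqref{eq:homog}, if $t>(\beta_-+\delta)\mu h(s^2/L)^{L/2}+\varepsilon s^L$, then $f/\sqrt n$ visits some fixed neighbourhood of $t\omega$ with probability at most $e^{-ns^2/2}$. Hence $I(t\omega)\ge s^2/2$. In other words, as $t\to\infty$,
\begin{equation}\label{eq:lower}
\sqrt{2I(t\omega)}\ge(m_--o(1))\,t^{1/L},\qquad m_-^2=L\big((\beta_-+\delta)\mu h\big)^{-2/L}.
\end{equation}

\medskip\noindent\emph{Upper bound off the line.} Let $\chi=(1-a^{L-1})/(1+a^{L-1})\in(0,1]$. We build $\vartheta$ from two disjoint chains, each with one neuron in every hidden layer. The first chain has input weights $we_0$, and all its further weights equal $w>0$. Its values on the three groups are $hw^L(1,-a^{L-1},0)$. The second has input weights $w'r^{-3/2}\sum_{\omega_j=0}e_j$, intermediate weights $w'>0$ and output weight $-w'$. Its values are $(0,0,-Mr^{-3/2}(w')^L)$. Given $t>0$, choose
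\[ w^L=\frac t{\beta_+\mu h},\qquad (w'/w)^L=(1-a^{L-1})\frac h{M\sqrt r}\le\frac1{\sqrt r}.\]
Then $(\mu N_U(z_j))_j=t(\omega+\chi v)$ and $\nor\vartheta^2=L(w^2+(w')^2)$. By \eqref{eq:gauss}, \eqref{eq:homog} and the LDP upper bound for closed balls, there are points $y_t$ such that, as $t\to\infty$,
\begin{equation}\label{eq:upper}
y_t=t(\omega+\chi v)+o(t),\qquad\sqrt{2I(y_t)}\le m_+t^{1/L},
\end{equation}
where $m_+^2=L(\beta_+\mu h)^{-2/L}(1+r^{-1/L})$.

\medskip\noindent\emph{Conclusion.} By \eqref{eq:sub}, we have $\Psi(y)-\Psi(y')\le\sqrt{2I(y)}\nor{y-y'}_*$ for all $y,y'$. Sum this along the points $0,y_{t/N},y_{2t/N},\dots,y_t$, and let $t\to\infty$ and then $N\to\infty$. Using \eqref{eq:upper}, we find
\begin{equation}\label{eq:psi-up}
\limsup_{t\to\infty}\frac{\Psi(y_t)}{t^{1+1/L}}\le\frac L{L+1}\,m_+\nor{\omega+\chi v}_* .
\end{equation}

By uniqueness $\phi$ is invariant under $\mathcal G$, and hence so is $\Psi$. Averaging over $\mathcal G$ is the orthogonal projection $\Pi$ onto $\R\omega$. Thus, for $t>0$, the set $\partial\Psi(t\omega)$ contains a multiple $x$ of $\omega$, with a non-negative coefficient since $\Psi$ is minimal at $0$. As $\omega$ is an eigenvector of $K$, condition \eqref{eq:notear} gives, for almost every $t>0$,
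\[ \frac d{dt}\Psi(t\omega)=\ang{x,\omega}=\sqrt{2V(x)}\nor\omega_*\ge\sqrt{2I(t\omega)}\nor\omega_* .\]
By convexity $\Psi(y_t)\ge\Psi(\Pi y_t)$, and $\Pi y_t=(t+o(t))\omega$. So \eqref{eq:lower} yields
\begin{equation}\label{eq:psi-low}
\liminf_{t\to\infty}\frac{\Psi(y_t)}{t^{1+1/L}}\ge\frac L{L+1}\,m_-\nor\omega_* .
\end{equation}
But $\nor{\omega+\chi v}_*^2\le\nor\omega_*^2+\nor v_*^2$, so \eqref{eq:choice} implies $m_+\nor{\omega+\chi v}_*<m_-\nor\omega_*$. The bounds \eqref{eq:psi-up} and \eqref{eq:psi-low} are then incompatible, and (iii) is proved. \qed

\section{The regular region}\label{sec:bulk}

We return to an arbitrary Lipschitz activation and input set. Let $\Gamma_\ell(S)$ be the covariance of $\xi_\ell$ under $\N(S)$. For a function $h$ which is smooth near $K^{(L)}$, set
\[ \mathcal Dh=\sum_{\ell=1}^{L-1}\frac1{2n_\ell}\ang{\Gamma_\ell(K^{(\ell)}),\,D^2(h\circ\M_{L-1}\circ\dots\circ\M_{\ell+1})(K^{(\ell+1)})}.\]
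Let $h_y(S)$ be the density of $\N(\Id_{n_L}\otimes S)$ with respect to $\gamma$ at the point $y$. Then
\begin{equation}\label{eq:Q}
Q(y)=\mathcal Dh_y
\end{equation}
is an even polynomial of degree at most $4$, with coefficients $O(1/n)$ and zero mean under $\gamma$. The Ornstein--Uhlenbeck operator $\mathcal L=\Delta-\ang{K^{-1}x,\nabla}$ is invertible on the space of such zero-mean polynomials, so we can define $P$ by $-\mathcal LP=Q$.

\begin{theorem}\label{thm:bulk}
For $n\ge C$ there is a smooth diffeomorphism $\tilde T$ of $\R^d$ such that, for all $x$,
\begin{equation}\label{eq:bulk}
\|D\tilde T(x)-\Id\|\le C\frac{1+\nor x^2}n,\qquad\|\tilde T(x)-x-\nabla P(x)\|\le C\frac{1+\nor x^8}{n^2},
\end{equation}
and $\|T(x)-\tilde T(x)\|\le e^{-cn}$ for $\nor x\le c\sqrt n$. Moreover,
\begin{equation}\label{eq:w2}
\W_2(\nu,\gamma)=\nor{\nabla P}_{L^2(\gamma)}+O(n^{-2}).
\end{equation}
\end{theorem}

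Theorem~\ref{thm:main}(i) follows by integrating the first bound along a segment.

\begin{remark}
Take the ReLU, no biases, one input and one output, normalized so that $K=1$. Then $\nabla P(x)=\frac58(x^3-3x)\sum_{\ell=1}^{L-1}1/n_\ell$, and the leading term in \eqref{eq:w2} is $\frac{5\sqrt6}8\sum_{\ell=1}^{L-1}1/n_\ell$.
\end{remark}

The probabilistic input is the following lemma, proved in the next section.

\begin{lemma}\label{lem:density}
For $n\ge C$ there is an event $\Omega$, determined by $(A^{(\ell)})_{\ell\le L}$, such that $\PP(\Omega^c)\le Ce^{-cn}$ and $K^{(L)}/2\le A^{(L)}\le2K^{(L)}$ on $\Omega$. The law of $f$ given $\Omega$ is $e^{-u}\gamma$, where $u$ is smooth and even and, for $\nor y\le c\sqrt n$,
\begin{equation}\label{eq:density}
\nor{D^2u(y)}\le C\frac{1+\nor y^2}n,\qquad|u(y)+Q(y)|\le C\frac{1+\nor y^8}{n^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
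\emph{A log-concave substitute.} Since $u(0)=O(1/n)$ and $\nabla u(0)=0$, the lemma gives $\nor{D^ju(y)}\le C(1+\nor y)^{4-j}/n$ for $j=0,1,2$. Fix a smooth radial cutoff $0\le\chi\le1$, equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Let $R=\varepsilon\sqrt n$ and $\tilde u(y)=\chi(y/R)u(y)+\kappa$, where the constant $\kappa$ makes $\tilde\nu=e^{-\tilde u}\gamma$ a probability measure. Then
\[ \nor{D^2\tilde u(y)}\le C\min\{1+\nor y^2,R^2\}/n\quad\text{on }\R^d .\]
We fix $\varepsilon$ so small that $\tilde V=V+\tilde u$ satisfies $K^{-1}/2\le D^2\tilde V\le2K^{-1}$.

Both $\gamma$ and $e^{-u}\gamma$ give mass $O(e^{-cn})$ to the complement of $B(0,R)$, and $e^{-\chi u}\le1+e^{-u}$. Hence $\kappa$, and the total variation distance between $\nu$ and $\tilde\nu$, are $O(e^{-cn})$. Both measures have bounded fourth moments, so
\begin{equation}\label{eq:close}
\W_2^2(\nu,\tilde\nu)\le2\int\nor y^2d|\nu-\tilde\nu|\le Ce^{-cn}.
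\end{equation}
The second bound in \eqref{eq:density} holds for $\tilde u$ on all of $\R^d$, because outside $B(0,R)$ both $\tilde u$ and $Q$ are $O(\nor y^4/n)$.

Let $\tilde T=\nabla\varphi$, with $\varphi(0)=0$, be the optimal map from $\gamma$ to $\tilde\nu$. By the results quoted in Section~\ref{sec:ot}, applied in both directions, $\tilde T$ is a smooth diffeomorphism and $c\,\Id\le D^2\varphi\le C\,\Id$. Since $\varphi$ is even, $\varphi(x)\ge c\nor x^2$ and $\|\tilde T(x)\|\le C\nor x$.

\emph{The Jacobian.} The Monge--Amp\`ere equation reads
\begin{equation}\label{eq:ma}
\log\det D^2\varphi=\tilde V(\nabla\varphi)-V .
\end{equation}
Let $\mathcal Aw=\tr((D^2\varphi)^{-1}D^2w)-\langle\nabla\tilde V(\nabla\varphi),\nabla w\rangle$. As $\tilde V$ is convex and even, $\mathcal A\varphi\le d$. Differentiating \eqref{eq:ma} twice along a unit vector $e$, and using the concavity of $\log\det$, we get
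\[ \mathcal A\varphi_{ee}\ge\big\langle D^2\tilde V(\nabla\varphi)\nabla\varphi_e,\nabla\varphi_e\big\rangle-V_{ee}.\]
For $\beta>0$, the function $\varphi_{ee}(x)-\beta\varphi(x)$ attains its maximum over $x$ and unit vectors $e$. At a maximum point, $e$ is an eigenvector of $D^2\varphi(x)$, with eigenvalue $\lambda$ say, and $\mathcal A\varphi_{ee}\le\beta\mathcal A\varphi\le\beta d$. Therefore $\lambda^2\tilde V_{ee}(\nabla\varphi)\le V_{ee}+\beta d$, which gives
\[ \lambda-1\le\frac{\lambda^2-1}2\le C_1\Big(\beta+\frac{1+\varphi(x)}n\Big),\]
with $C_1$ independent of $\beta$. For $\beta=C_1/n$ the maximum is thus at most $1+C/n$. Hence $D^2\varphi(x)\le(1+C(1+\nor x^2)/n)\Id$ everywhere. The same argument applies to the Legendre transform $\psi$ of $\varphi$, with $V$ and $\tilde V$ exchanged. Since $D^2\varphi=(D^2\psi(\tilde T))^{-1}$, the first bound in \eqref{eq:bulk} follows.

\emph{The expansion.} Put $w=\varphi-\nor x^2/2$. We know that $\nor{D^jw}\le C(1+\nor x)^{4-j}/n$ for $j=1,2$. Equation \eqref{eq:ma} becomes
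\[ \log\det(\Id+D^2w)=\ang{K^{-1}x,\nabla w}+V(\nabla w)+\tilde u(x+\nabla w),\]
so $|\mathcal Lw-\tilde u|\le C(1+\nor x^6)/n^2$. Consequently $g=\mathcal L(w-P)$ satisfies $|g|\le C(1+\nor x^8)/n^2$. The semigroup of $\mathcal L$ is
\[ e^{t\mathcal L}g(x)=\EE\, g\big(e^{-tK^{-1}}x+(K-Ke^{-2tK^{-1}})^{1/2}Z\big),\]
with $Z$ standard Gaussian. Differentiating its kernel gives $\|\nabla e^{t\mathcal L}g(x)\|\le Ct^{-1/2}e^{-ct}(1+\nor x^8)/n^2$. Since $w-P$ and its first two derivatives grow polynomially, $\nabla(w-P)=-\int_0^\infty\nabla e^{t\mathcal L}g\,dt$. This proves the second bound in \eqref{eq:bulk}. Together with \eqref{eq:close}, it implies \eqref{eq:w2}.

\emph{Return to $T$.} By strong convexity of $\psi$, we have $c\|y-\tilde T(x)\|^2\le\varphi(x)+\psi(y)-\ang{x,y}$, and the right hand side vanishes at $y=\tilde T(x)$. Taking $y=T(x)$ and integrating,
\[ c\|T-\tilde T\|_{L^2(\gamma)}^2\le\int\psi\,d(\nu-\tilde\nu)+\int\langle x,\tilde T-T\rangle\,d\gamma\le C\,\W_2(\nu,\tilde\nu)\le Ce^{-cn}.\]
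For the first integral we used the linear growth of $\nabla\psi$. For the second we used that $T$ maximizes $\EE\ang{X,Y}$ among couplings of $\gamma$ and $\nu$, and that this maximum is a Lipschitz function of $\nu$ for $\W_2$.

Now fix $x$ with $m=\min\{1,\|T(x)-\tilde T(x)\|\}>0$, and let $e$ be the direction of $T(x)-\tilde T(x)$. Let $C_2\ge1$ be a Lipschitz constant of $\tilde T$, and $r=m/(12C_2)$. For $x'\in B(x+2re,r)$, monotonicity and \eqref{eq:cone} give
\[ \Big\langle T(x')-\tilde T(x'),\frac{x'-x}{\nor{x'-x}}\Big\rangle\ge\frac m2-3C_2r=\frac m4 .\]
Integrating over this ball, we get $m^{d+2}\le Ce^{C\nor x^2-cn}$. This is exponentially small when $\nor x/\sqrt n$ is less than a suitable constant.
\end{proof}

\section{Proof of Lemma \ref{lem:density}}\label{sec:lemma}

The Hessian of $u$ involves the variance of $A^{(L)}$ given the output. For outputs of size $\sqrt n$, this conditioning changes probabilities by exponentially large factors. We show that the variance is still $O(1/n)$, by comparing the conditioned chain with one that is tilted layer by layer.

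\medskip\noindent\emph{The tilted chain.} For symmetric operators $\theta$ on $E_{\ell+1}$ and $S$ on $E_\ell$, let
\[ \Xi_\ell(\theta,S)=\log\int e^{\ang{\theta,\xi_\ell}}d\N(S),\qquad H_\ell(\theta,S)=\frac{n_\ell}n\,\Xi_\ell\Big(\frac n{n_\ell}\theta,S\Big),\]
so that $\EE[e^{n\langle\theta,A^{(\ell+1)}\rangle}\,|\,A^{(\ell)}=S]=e^{nH_\ell(\theta,S)}$. The function $\xi_\ell$ grows at most quadratically, and the Gaussian density on $E_\ell$ is smooth in $S$. So we can fix $\delta>0$ such that $K^{(\ell)}/2\le S\le2K^{(\ell)}$ on $B_\ell=B(K^{(\ell)},\delta)$, and $\Xi_\ell$ is smooth near $B(0,2\delta)\times B_\ell$. Since $\Xi_\ell(0,\cdot)=0$ and $n\le n_\ell$, the derivatives of $H_\ell$ are bounded there, uniformly in the widths, and the derivatives in $S$ alone are $O(\nor\theta)$. Also $\nabla_\theta H_\ell(0,K^{(\ell)})=K^{(\ell+1)}$. Define
\[ \Omega=\{A^{(\ell)}\in B_\ell\text{ for all }\ell\le L\}.\]

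Let $F$ be a function on $B_L$ whose first and second derivatives are bounded by a small constant $\varepsilon$. We look for $s_\ell\in B_\ell$ and $\theta_\ell$, $2\le\ell\le L$, such that, with $s_1=K^{(1)}$,
\begin{equation}\label{eq:saddle}
\theta_L=\nabla F(s_L),\qquad\theta_\ell=\nabla_SH_\ell(\theta_{\ell+1},s_\ell),\qquad s_{\ell+1}=\nabla_\theta H_\ell(\theta_{\ell+1},s_\ell).
\end{equation}
Given any $(s_\ell)\in\prod B_\ell$, the first two relations define $\theta_\ell=O(\varepsilon)$ by backward recursion. With these values, the third defines a new sequence by forward recursion, within $O(\varepsilon)$ of $(K^{(\ell)})$. For $\varepsilon$ small, Brouwer's theorem gives a solution of \eqref{eq:saddle} with $\|s_\ell-K^{(\ell)}\|\le\delta/2$ and $\nor{\theta_\ell}\le C\varepsilon\le\delta$.

Define a law $\QQ$ for the chain by multiplying the transition kernel from $A^{(\ell)}$ by $\exp(n\langle\theta_{\ell+1},A^{(\ell+1)}\rangle-nH_\ell(\theta_{\ell+1},A^{(\ell)}))$ whenever $A^{(\ell)}\in B_\ell$. For such $A^{(\ell)}$ and $t\le\delta$, Chernoff's bound gives
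\[ \QQ\big(\|A^{(\ell+1)}-\nabla_\theta H_\ell(\theta_{\ell+1},A^{(\ell)})\|>t\,\big|\,A^{(\ell)}\big)\le Ce^{-cnt^2}.\]
Let $X=\max_\ell\|A^{(\ell)}-s_\ell\|$. As $\nabla_\theta H_\ell$ is Lipschitz in $S$, induction on $\ell$ shows that $\QQ(X>t)\le Ce^{-cnt^2}$ for $t\le\delta/2$. Since $\{X\le\delta/2\}\subseteq\Omega\subseteq\{X\le2\delta\}$, we obtain
\begin{equation}\label{eq:subg}
\QQ(\Omega^c)\le Ce^{-cn},\qquad\EE_\QQ\big[1_\Omega e^{cnX^2}\big]\le C,
\end{equation}
with constants independent of $\varepsilon$. For $F=0$ we have $\QQ=\PP$ and $s_\ell=K^{(\ell)}$, so this includes the bound on $\PP(\Omega^c)$.

Let $\PP_F$ be the probability measure proportional to $1_\Omega e^{nF(A^{(L)})}\PP$. On $\Omega$, up to an additive constant, $\frac1n\log(d\PP_F/d\QQ)$ equals
\[ F(A^{(L)})-\langle\theta_L,A^{(L)}\rangle+\sum_{\ell=2}^{L-1}\Big(H_\ell(\theta_{\ell+1},A^{(\ell)})-\langle\theta_\ell,A^{(\ell)}\rangle\Big).\]
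By \eqref{eq:saddle}, this function is critical at $(s_\ell)$, and its Hessian is $O(\varepsilon)$. If $\varepsilon$ is small enough, \eqref{eq:subg} therefore yields
\begin{equation}\label{eq:var}
\EE_{\PP_F}[X^2]\le\frac{\EE_\QQ[1_\Omega X^2e^{C\varepsilon nX^2}]}{\EE_\QQ[1_\Omega e^{-C\varepsilon nX^2}]}\le\frac Cn .
\end{equation}

\medskip\noindent\emph{Expectations.} For every fixed $h$ which is smooth near $B_L$, we claim that
\begin{equation}\label{eq:expect}
\EE[h(A^{(L)})\,|\,\Omega]=h(K^{(L)})+\mathcal Dh+O(n^{-2}).
\end{equation}
Extend $h$ to a smooth function with compact support. The third and fourth central moments of an average of $n_\ell$ independent terms are $O(n_\ell^{-2})$. So Taylor's formula gives, uniformly for $S\in B_\ell$,
\[ \EE[h(A^{(\ell+1)})\,|\,A^{(\ell)}=S]=h(\M_\ell(S))+\frac1{2n_\ell}\ang{\Gamma_\ell(S),D^2h(\M_\ell(S))}+O(n^{-2}).\]
Both functions of $S$ on the right are smooth near $B_\ell$, and $\PP(\Omega^c)$ is exponentially small. The claim follows by induction on the number of layers.

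\medskip\noindent\emph{First bound.} We have $e^{-u(y)}=\EE[h_y(A^{(L)})\,|\,\Omega]$, which is smooth and even. Write $\EE_y$ and $\Cov_y$ for moments under $\PP_F$ with $F=\frac1n\log h_y$. The derivatives of this $F$ are $O((1+\nor y^2)/n)$, so \eqref{eq:var} applies for $\nor y\le c\sqrt n$ and $n$ large. With $Y=\Id\otimes(A^{(L)})^{-1}-K^{-1}$, differentiation gives
\[ D^2u(y)=\EE_y[Y]-\Cov_y(Yy),\qquad\frac d{dt}\EE_{\sqrt t\,y}[Y]=-\frac12\Cov_{\sqrt t\,y}\big(Y,\ang{y,Yy}\big).\]
On $\Omega$, the operator $Y$ is a Lipschitz function of $A^{(L)}$. By \eqref{eq:var}, both covariances are $O(\nor y^2/n)$ for $0\le t\le1$. Since $\EE_0[Y]=O(1/n)$ by \eqref{eq:expect}, the first bound in \eqref{eq:density} follows.

\medskip\noindent\emph{Second bound.} By \eqref{eq:expect} we have $u(0)=O(1/n)$, so the first bound gives $|u|+|Q|\le C(1+\nor y^4)/n$. This is enough when $\nor y\ge n^{1/4}$. For $\nor y\le n^{1/4}$, expand $h_y(S)$ to third order at $K^{(L)}$. The coefficients are $O(1+\nor y^6)$, and the remainder is at most
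\[ C(1+\nor y^8)\,\|S-K^{(L)}\|^4\exp\big(C\sqrt n\,\|S-K^{(L)}\|\big).\]
Apply \eqref{eq:expect} to each monomial, and \eqref{eq:subg} with $F=0$ to the remainder. We find $e^{-u}=1+Q+O((1+\nor y^8)/n^2)$. In this range $u$ is bounded, so $e^{-u}=1-u+O(u^2)$, and the proof is complete. \qed

\section{Some remarks on smoothness at finite width}\label{sec:smooth}

The term $e^{-cn}$ in \eqref{eq:lip} cannot be dropped in general. For the ReLU without biases and a single input, all neurons of the first layer are inactive with probability $2^{-n_1}$. Then $\nu$ has an atom, and $T$ is constant on a set of positive measure.

This term is harmless for the transfer of Gaussian estimates. Compose $\tilde T$ with the projection onto $B(0,C\sqrt t)$. For $1\le t\le cn$, we find that $\nu$ is within $Ce^{-t}$, in total variation, of the image of $\gamma$ under a $(1+Ct/n)$-Lipschitz map. For strictly increasing activations such as the leaky ReLU, the logistic function and $\tanh$, the term can be removed altogether.

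\begin{proposition}\label{prop:smooth}
Suppose that $K^{(1)}$ is invertible on $\R^k$. Suppose also that, for some $b>0$, either $\sigma'\ge b$ almost everywhere, or $\sigma$ is bounded and $\sigma'(z)\ge be^{-|z|/b}$ almost everywhere. Then for $n\ge C$ the map $T$ is a $C^1$ diffeomorphism, and $\nor{DT(x)-\Id}\le C(1+\nor x^2)/n$ for $\nor x\le c\sqrt n$.
\end{proposition}

\begin{proof}
\emph{Negative moments.} Let $g$ have law $\N(S)$ with $S$ invertible and, in the second case, $\nor S\le C$. For a unit vector $v$ and $\varepsilon\in(0,1)$,
\[ \PP(|\ang{v,\sigma(g)}|\le\varepsilon)\le C(1+\|S^{-1}\|)\sqrt\varepsilon .\]
To see this, choose $j$ with $|v_j|\ge k^{-1/2}$ and condition on the other coordinates. The conditional density of $g_j$ is at most $\|S^{-1}\|^{1/2}$, and the event confines $g_j$ to a set of length $C\sqrt\varepsilon$. In the second case one first discards $\{|g_j|>\frac b2\log(1/\varepsilon)\}$, which has probability $O(\sqrt\varepsilon)$.

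The least singular value of a $k\times k$ matrix is at least $k^{-1/2}$ times the least distance from a row to the span of the others. Using $N$ independent blocks of $k$ rows, we deduce that
\[ \PP\Big(\lambda_{\min}\Big(\sum_{i\le Nk}\sigma(g_i)\otimes\sigma(g_i)\Big)\le\varepsilon\Big)\le C^N(1+\|S^{-1}\|)^N\varepsilon^{N/4}.\]
Take $N>4p$ and split the layer into groups of $Nk$ neurons. By convexity of $\lambda_{\min}^{-p}$, the conditional $p$-th moment of $\|(A^{(\ell+1)})^{-1}\|$ is at most $C(1+\|(A^{(\ell)})^{-1}\|)^N$. By induction, each fixed moment of $\|(A^{(L)})^{-1}\|$ is bounded for large $n$.

\emph{Local estimates.} It follows that $\nu$ has a positive $C^2$ density $p$, so $T$ is a $C^1$ diffeomorphism. Let $\tilde p$ be the density of $\tilde\nu$. The Cauchy--Schwarz inequality on $\Omega^c$ shows that $p-\tilde p$ is $O(e^{-cn})$ in $C^1(B(0,R))$. On a smaller ball of radius $c\sqrt n$, we thus have $|\log(p/\tilde p)|\le1$ and $\nor{\nabla\log p}\le C\sqrt n$.

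Fix $x$ in a still smaller ball of radius $c\sqrt n$, and define on $B(0,3)$
\[ w(z)=n^2\big(\phi(x+z/n)-\phi(x)-\ang{T(x),z}/n\big).\]
Define $\tilde w$ in the same way from $\varphi$. By Theorem~\ref{thm:bulk}, $w-\tilde w$ is $O(e^{-cn})$ in $C^1$, and $\Id/2\le D^2\tilde w\le2\,\Id$. In particular, for fixed $t\in(0,1]$ and $n$ large, the section $\{w<t\}$ is comparable to a ball of radius $\sqrt t$. Each of $w,\tilde w$ solves an equation $\det D^2w=g(z,\nabla w)$, where $\log g$ is bounded and Lipschitz on the relevant range, uniformly in $n$.

We now use Caffarelli's interior estimates on such sections. If the determinant lies between two positive constants, there is an interior $C^{1,\alpha}$ bound for some $\alpha>0$ \cite{Caf91}. If the determinant is moreover bounded in $C^\alpha$, there is an interior $C^{2,\alpha}$ bound \cite{Caf90}. Applying these in turn, we bound $w$ and $\tilde w$ in $C^{2,\alpha}$ on a fixed ball around $0$. Interpolation gives $\|DT(x)-D\tilde T(x)\|=\|D^2(w-\tilde w)(0)\|\le Ce^{-cn}$, and we conclude by \eqref{eq:bulk}.
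\end{proof}

\end{document}
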